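\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\bg}{\bar{g}}
\newcommand{\bK}{\bar{K}}
\newcommand{\dd}{\,{\rm d}}

\title{On the exact effective dimension of kernel conditional density estimators with large bandwidth matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-index model with $d_1$ responses and $d_2$ indices, the kernel conditional density estimator with a suitable large bandwidth matrix has mean squared error $O(n^{-4/(d_1+d_2+4)})$. This study shows that $d_1+d_2$ is not in general the effective dimension of the estimator. For the Gaussian kernel it can be replaced by the dimension $r$ of the span of the gradients of the conditional density, taken jointly in responses and covariates. The number $r$ never exceeds $d_1+d_2$ and can be half of it. We determine the $L^1$ risk up to constant factors for every sample size and every bandwidth matrix, and characterize all rate-optimal matrices. No matrix has $L^1$ risk of smaller order than $n^{-2/(r+4)}$, however smooth the density is, and block diagonal matrices miss this rate whenever $r<d_1+d_2$. A data-driven matrix attains the rate without a logarithmic factor and recovers both $r$ and the span.
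\end{abstract}

\section{Introduction}

Let $X_i=(Y_i',Z_i')'$, $i=1,\dots,n$, be i.i.d. in $\R^{d_1}\times\R^q$, and put $d=d_1+q$. The kernel estimator $\hg$ of the conditional density $g(x)=g(y|z)$ is the kernel density estimator of $X$, with a $d\times d$ bandwidth matrix $H$, divided by its $z$-marginal. If all bandwidths shrink at a common speed, the usual rate for its mean squared error (MSE) is $n^{-4/(d+4)}$.

Large bandwidths can improve this rate. \cite{hall} showed that cross-validation smooths out covariates that are independent of the response and of the relevant covariates. For multi-index regression, \cite{conn} obtained a rate governed by the number of indices, and \cite{dai} estimated the indices and their number from a cross-validated matrix. The closest work is \citet[Theorem 4 and Section 4.2]{moriyama}. There $g$ depends on $z$ through $d_2$ linear indices, and $H$ is aligned with them, with small scale $h_{11}\to0$ and large scale $h_{33}\to\infty$. The pointwise MSE is then
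$$O(h_{11}^4+h_{33}^{-4}+n^{-1}h_{11}^{-d_1-d_2}),$$
which gives $n^{-4/(d_1+d_2+4)}$. This is an upper bound for one family of matrices, and the family depends on the unknown indices.

Other procedures are built around a particular structure, such as relevant coordinates \citep{efromovich,nguyen} or indices \citep{xia07}. \cite{hyndman} and \cite{hansen} correct the responses by a preliminary estimate of the conditional mean. \cite{sart} obtains improved rates, up to logarithms, in regression and single-index models by model selection. A linear term was separated from the nonlinear indices of a mean function by \cite{xia08}. We ask instead which structure the unmodified kernel estimator can exploit through $H$ alone.

This study answers the question for the Gaussian kernel. Let $P$ be the orthogonal projection onto the span of the gradients $\nabla g(x)\in\R^d$, and let $r$ be its rank. Let $\Pi$ be the projection onto the $z$-coordinates and put $\Sigma=\{(HH')^{-1}+\Pi\}^{-1}$. Our main result is that, uniformly in $n$ and $H$,
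$$\E\int|\hg(x)-g(x)|f(z)\dd x\ \asymp\ \min\bigl\{1,\ \|P\Sigma\|+n^{-1/2}(\det\Sigma)^{-1/4}\bigr\},$$
where $f$ is the density of $Z$ and $\|\cdot\|$ is the operator norm. The best $L^1$ rate is therefore exactly $n^{-2/(r+4)}$, and the same matrices give pointwise MSE $O(n^{-4/(r+4)})$. For a linear model with a scalar response, this improves the above MSE rate from $n^{-2/3}$ to $n^{-4/5}$. The lower bound holds for each fixed distribution, like the bound of \cite{penrod} for univariate densities. To our knowledge, neither the rate for this estimator nor its converse was known.

Section 2 introduces the estimator and proves a lower bound without smoothness of $g$. Section 3 proves the two-sided bound for smooth $g$. Section 4 treats multi-index models and describes the optimal matrices. Bandwidth selection and examples are given in Section 5, and Section 6 concludes.

\section{Case of bounded conditional density}

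\subsection{Conditional density estimator with arbitrary bandwidth matrix}

Let $\phi_V$ denote the $N(0,V)$ density. For regular $H$ there is a unique triple $(V,B,M)$, with $V$ and $M$ positive definite, such that
$$HH'=\begin{pmatrix}V+BM^{-1}B'&BM^{-1}\\ M^{-1}B'&M^{-1}\end{pmatrix}.$$
Dividing $n^{-1}\sum_i\phi_{HH'}(x-X_i)$ by its $z$-marginal gives
\begin{equation}\label{est}
\hg(x)=\sum_{i=1}^n w_i(z)\,\phi_V\bigl(y-Y_i-B(z-Z_i)\bigr),\qquad
w_i(z)=\frac{K(z-Z_i)}{\sum_jK(z-Z_j)},\qquad K(u)=e^{-u'Mu/2}.
\end{equation}
Only $HH'$ matters, so $H$ may be taken block upper triangular. Then $B=H_{12}H_{22}^{-1}$, and the denominator is the density estimator with bandwidth matrix $H_{22}$, as in \cite{moriyama}. We identify $H$ with $(V,B,M)$, and we also allow singular $M$, that is, infinite covariate bandwidths. Put
$$T=(I+M)^{-1},\qquad \Gamma=\begin{pmatrix}B\\ I\end{pmatrix},\qquad \Sigma={\rm diag}(V,O)+\Gamma T\Gamma'.$$
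For regular $H$ this is the matrix $\Sigma$ of Section 1. Also put
$$v_1=(\det V)^{1/2},\qquad v=(\det T)^{1/2},\qquad s_n=(nv_1v)^{-1/2}=n^{-1/2}(\det\Sigma)^{-1/4}.$$
The risk is $R_n(H)=\E\|\hg-g\|_f$, where $\|\psi\|_f=\int|\psi(x)|f(z)\dd x$. Positive constants $c$ and $C$ may depend on the distribution of $X$, and $C_z$ also on $z$. \emph{They never depend on $n$ or $H$.}

\medskip\noindent
{\bf Condition (A).} (i) $f$ vanishes outside an open convex set $D\subset\R^q$. (ii) On $D$ it is positive and continuously differentiable, with $f+|\nabla f|\le C(1+|z|)^{-2d-1}$. (iii) $g$ is bounded.
\medskip

This covers Gaussian designs and uniform designs on convex bodies, and it implies $\E|Z|^{d+1}<\infty$. Define the linear space
$$\cA=\Bigl\{\int g\nabla\psi\dd x:\ \psi\in C_c^\infty(\R^{d_1}\times D)\Bigr\}\subset\R^d .$$
A vector is orthogonal to $\cA$ exactly when the distributional derivative of $g$ along it vanishes. For continuously differentiable $g$, $\cA$ is thus the span of the gradients. Let $P$ be the orthogonal projection onto $\cA$, and put
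$$r=\dim\cA,\qquad \tau=\|P\Sigma P\|.$$
The probability density $gf$ is not invariant under any nonzero translation in $y$. Hence $\cA^\perp\cap(\R^{d_1}\times\{0\})=\{0\}$, so $r\ge d_1$ and $P+\Pi$ is positive definite. It follows that
\begin{equation}\label{trans}
|x|\le C(|Px|+|\Pi x|),\qquad \|\Sigma\|\le C(1+\tau).
\end{equation}
The second bound is the first applied to $\Sigma^{1/2}x$, since $\|\Pi\Sigma\Pi\|=\|T\|\le1$.

Set $\bK(z)=\E K(z-Z)$, $\pi_z({\rm d}u)=K(u)f(z+u)\dd u/\bK(z)$ and $\bar u(z)=\int u\,\pi_z({\rm d}u)$. The expected numerator of \eqref{est} divided by the expected denominator is
$$\bg(x)=\iint g(x+\Delta)\,\phi_V(\xi)\dd\xi\,\pi_z({\rm d}u),\qquad \Delta=\Gamma u+(\xi',0')'.$$
Write $b=\|\bg-g\|_f$. Below, $(Z,U)$ is a pair with $Z\sim f$ and $U\sim\pi_Z$ given $Z$.

\begin{lemma}\label{design}
Suppose {\rm (A)}. Then the following hold.

{\rm (a)} $\bK\le Cv$ everywhere. For $z$ in a fixed compact subset of $D$, $\PP(|M^{1/2}(Z-z)|\le1)\ge cv$, and so $\bK(z)\ge cv$.

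{\rm (b)} $\int f\bK^{-1}(1+|z|)^{-q-1}\dd z\le C/v$ and $\int f\bK^{-1/2}\dd z\le Cv^{-1/2}$.

{\rm (c)} The density of $Z+U$ is at most $Cf$, and $\E|T^{-1/2}U|^{d+1}\le C$.

{\rm (d)} $\int|T^{-1}\bar u|f\dd z\le C$.

{\rm (e)} For $z\in D$, $|T^{-1}\bar u(z)|+\int|T^{-1/2}u|^2\pi_z({\rm d}u)\le C_z$.
\end{lemma}

\begin{proof}
Use orthonormal coordinates in which $M$ is diagonal. Since $(1+|w|)^{-2q}\le\prod_j(1+|w_j|)^{-2}$,
\begin{equation}\label{mass}
\int K(w-z)^{1/2}(1+|w|)^{-2q}\dd w\le C\prod_j\min(1,M_{jj}^{-1/2})\le Cv .
\end{equation}
This gives the upper bound in (a). For the lower bound, integrate $f$ over $\{z+T^{1/2}t:|t|\le\delta\}$ with a small fixed $\delta$.

For (b), tile $\R^q$ by boxes $Q$ with sides $T_{jj}^{1/2}\le1$. Each has volume $v$, and $\bK\ge e^{-q/2}\PP(Z\in Q)$ on $Q$. The first integral is therefore at most $C\sum_Q\sup_Q(1+|z|)^{-q-1}\le C/v$. The Cauchy--Schwarz inequality gives the second bound.

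For (c), we use a covering argument in the manner of \cite{wagner}. Fix $w$, and partition the points $z$ according to the unit lattice cube containing $M^{1/2}(z-w)$. On each part $Q$ we again have $\bK\ge e^{-q/2}\PP(Z\in Q)$. The suprema of $|t|^ke^{-|t|^2/2}$ over the unit cubes are summable, so for each $k\ge0$
\begin{equation}\label{cover}
\sup_w\int|M^{1/2}(z-w)|^k\,\frac{K(z-w)}{\bK(z)}\,f(z)\dd z\le C_k .
\end{equation}
The case $k=0$ bounds the density of $Z+U$, and in general $\E|M^{1/2}U|^k\le C_k$. Now use $|T^{-1/2}U|\le|Z|+|Z+U|+|M^{1/2}U|$.

For (d), differentiating $\bK$ gives the familiar mean-shift identity $M\bar u=\nabla\bK/\bK$. Hence
\begin{equation}\label{shift}
T^{-1}\bar u=\bar u+\nabla\bK/\bK .
\end{equation}
The function $f$ is Lipschitz on $D$ and so extends to $\partial D$. Let $\sigma$ be the surface measure on $\partial D$, which may be empty. For $z\in D$, convexity shows that the outer normal component of $w-z$ at $w\in\partial D$ is at least ${\rm dist}(z,\partial D)$. Apply the divergence theorem to $K(w-z)f(w)(w-z)$. The flux at infinity vanishes by (A), and $u'\nabla K(u)\le0$. With \eqref{mass} we get
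\begin{equation}\label{bdry}
\int_{\partial D}K(w-z)f\dd\sigma\le C_z\int_DK(w-z)\{qf(w)+|\nabla f(w)||w-z|\}\dd w\le C_zv .
\end{equation}
Taking $M=O$ shows that $\lambda=|\nabla f|1_D\dd w+f\dd\sigma$ is a finite measure. Integration by parts gives $|\nabla\bK(z)|\le\int K(w-z)\lambda({\rm d}w)$. By \eqref{cover}, $\int f|\nabla\bK|/\bK\le C\lambda(\R^q)$, and (d) follows from \eqref{shift} and (c).

For (e), \eqref{mass} and \eqref{bdry} give $|\nabla\bK(z)|\le C_zv$. Moreover $|T^{-1/2}u|^2K(u)\le C(1+|u|^2)K(u)^{1/2}$, so \eqref{mass} and (a) bound the second moment, and hence $|\bar u(z)|$, by $C_z$. Apply \eqref{shift} and (a).
\end{proof}

\begin{lemma}\label{stoch}
Suppose {\rm (A)}. Then,

{\rm (a)} $\|\E\hg-\bg\|_f\le C(nv)^{-1/2}$;

{\rm (b)} $\E\{\hg(x)-\bg(x)\}^2\le C_zs_n^2$ for $z\in D$;

{\rm (c)} $\E\|\hg-\bg\|_f\le Cs_n$, provided $\E|Y|^{d+1}<\infty$ and $\tau\le1$.
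\end{lemma}

\begin{proof}
Put $N=\sum_iK(z-Z_i)$ and
$$G=\frac{N}{n\bK}(\hg-\bg)=\frac1{n\bK}\sum_iK(z-Z_i)\bigl\{\phi_V(y-Y_i-B(z-Z_i))-\bg(x)\bigr\}.$$
The summands are centred, $K^2\le K$ and $\phi_V\le1/v_1$. Therefore
$$\E G=0,\qquad \E G^2\le\frac{\bg}{nv_1\bK},\qquad \E\Bigl(1-\frac N{n\bK}\Bigr)^2\le\frac1{n\bK}.$$
Since $\hg-\bg-G=\{1-N/(n\bK)\}(\hg-\bg)$ and $\int|\hg-\bg|\dd y\le2$, Lemma \ref{design}(b) gives $\E\|\hg-\bg-G\|_f\le C(nv)^{-1/2}$. This proves (a).

On $\{N\ge n\bK/2\}$ we have $|\hg-\bg|\le2|G|$. The complement depends only on the $Z_i$ and has probability at most $4/(n\bK)$. Both $\hg$ and $\bg$ are at most $1/v_1$, and their conditional means given the $Z_i$ are at most $\sup g$. So $\E[(\hg-\bg)^2|Z_1,\dots,Z_n]\le C/v_1$, and (b) follows from Lemma \ref{design}(a).

In (c), $\|\Sigma\|\le C$ by \eqref{trans}. Thus $v_1\le C$ and $(nv)^{-1/2}\le Cs_n$, and it remains to bound $G$. By the Cauchy--Schwarz inequality,
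$$(\E\|G\|_f)^2\le\frac1{nv_1}\int(1+|x|)^{d+1}f\bg\dd x\int(1+|x|)^{-d-1}\frac f{\bK}\dd x .$$
The last integral is at most $C/v$, by integrating out $y$ and using Lemma \ref{design}(b). The function $f\bg$ is the density of $(Y^*-BU-\xi,Z)$, where $Y^*\sim g(\cdot|Z+U)$ given $(Z,U)$ and $\xi\sim N(0,V)$ is independent. Since $|BU|\le\|\Sigma\|^{1/2}|T^{-1/2}U|$, the first integral is bounded by Lemma \ref{design}(c).
\end{proof}

\subsection{Lower bound for every bandwidth matrix}

We first bound the stochastic error from below. Windows containing almost no observations are included.

\begin{lemma}\label{varlow}
Suppose {\rm (A)}. Then $R_n(H)\ge c\min(1,s_n)$. Moreover, there is $C_1$ such that $R_n(H)\ge1/4$ if $\|V\|\ge C_1$.
\end{lemma}

\begin{proof}
Choose $\kappa$ with $\PP(|Y|\le\kappa)\ge1/2$. As $\int_{|y|\le\kappa}\hg\dd y\le\kappa\|V\|^{-1/2}$, the second claim holds with $C_1=16\kappa^2$. Assume from now on that $\|V\|<C_1$.

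Fix a closed ball $D_0\subset D$ and $z\in D_0$. We claim that there is an integer $1\le m\le C(1+nv)$ such that, with probability at least $1/2$, at least $m$ of the weights $w_i(z)$ are at least $c/m$. Let $C_2$ be a large constant.

If $nv\ge C_2$, use Lemma \ref{design}(a) with the Chebyshev and Markov inequalities. With probability at least $1/2$, at least $m=\lceil cnv\rceil$ of the $K(z-Z_i)$ are at least $e^{-1/2}$, while $N\le Cnv$. If $nv<C_2\le n$, choose $\theta\in[0,1]$ so that $nv=C_2$ when $M$ is replaced by $\theta M$. The largest weight is nondecreasing in $\theta$, so the preceding case gives the claim with $m=1$. If $n<C_2$, the claim with $m=1$ is trivial.

Condition on $Z_1,\dots,Z_n$ in this event, and let $\mathcal I$ consist of $m$ such indices. Let $Y_i^*$ be conditionally independent copies of the $Y_i$, and put
$$\delta_i(y)=\phi_V(y-Y_i-B(z-Z_i))-\phi_V(y-Y_i^*-B(z-Z_i)),\qquad S(y)=\sum_{i\in\mathcal I}\delta_i(y)^2 .$$
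Symmetrization and Khintchine's inequality give $2\E|\hg-g|\ge\E|\sum_iw_i\delta_i|\ge(c/m)\E S^{1/2}$. We have
$$\int\delta_i^2\dd y=2(4\pi)^{-d_1/2}v_1^{-1}\bigl\{1-e^{-|V^{-1/2}(Y_i-Y_i^*)|^2/4}\bigr\}.$$
Since $g$ is bounded, $|Y_i-Y_i^*|\ge c$ with probability at least $1/2$. Hence $\int\E S\dd y\ge cm/v_1$. Also $\sup_y\E\delta_i^2\le C/v_1$ and $\int\delta_i^4\dd y\le C/v_1^3$, so $\int\E S^2\dd y\le C(m/v_1^3+m^2/v_1^2)$. H\"older's inequality yields
$$\frac1m\int\E S^{1/2}\dd y\ge\frac{(\int\E S\dd y)^{3/2}}{m(\int\E S^2\dd y)^{1/2}}\ge c(1+mv_1)^{-1/2}\ge c\min(1,s_n).$$
Remove the conditioning and integrate against $f$ over $D_0$.
\end{proof}

For the bias we must exclude cancellation between different directions of smoothing. We use the standard Dirichlet form identity for reversible Markov kernels.

\begin{lemma}\label{biaslow}
Suppose {\rm (A)}. Then $b\ge c\min(1,\tau)$.
\end{lemma}

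\begin{proof}
The measure $\mu=v^{-1}f(z)f(z+u)K(u)\phi_V(\xi)\dd x\dd u\dd\xi$ is invariant under $(x,u,\xi)\mapsto(x+\Delta,-u,-\xi)$. Since $g$ and $\bK/v$ are bounded,
\begin{equation}\label{dir}
Cb\ge\int\frac{\bK}v\,g\,(g-\bg)f\dd x=\frac12\int\{g(x+\Delta)-g(x)\}^2\dd\mu .
\end{equation}
Choose test functions $\psi_1,\dots,\psi_r$ such that the vectors $a_j=-\int g\nabla\psi_j\dd x$ form an orthonormal basis of $\cA$. Let $F$ be the union of their supports, so that $\int_Fg>0$. Take $\delta>0$ smaller than the distance from $F$ to the complement of $\R^{d_1}\times D$. For $|\Pi\Delta|\le\delta$ put $\Theta(\Delta)=\int_F\{g(x+\Delta)-g(x)\}^2\dd x$. As $K/v\ge\phi_T$ and $f$ is bounded below on compact subsets of $D$, \eqref{dir} gives
\begin{equation}\label{gauss}
b\ge c\,\E[\Theta(\Delta)1\{|\Pi\Delta|\le\delta\}],\qquad \Delta\sim N(0,\Sigma).
\end{equation}

For $|\Delta|\le\delta$ consider the smooth map $\Phi(\Delta)=\sum_ja_j\int\psi_j(x)\{g(x+\Delta)-g(x)\}\dd x$. The gradient of the $j$th integral is $-\int g(x)\nabla\psi_j(x-\Delta)\dd x$, which belongs to $\cA$. So the Jacobian satisfies $\nabla\Phi=(\nabla\Phi)P$ and $\nabla\Phi(0)=P$. We take $\delta$ so small that $\|\nabla\Phi-P\|\le1/2$. Then $|\Phi(\Delta)|\ge|P\Delta|/2$, and by the Cauchy--Schwarz inequality
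$$\Theta(\Delta)\ge c|P\Delta|^2\qquad(|\Delta|\le\delta).$$
On the other hand, $\int_Fg(x+\Delta)\dd x\to0$ as $|\Delta|\to\infty$ with $|\Pi\Delta|\le\delta$, because $g$ is integrable over $\R^{d_1}$ times any compact subset of $D$. Hence there is $\kappa$ such that $\Theta(\Delta)\ge c$ when $|\Delta|\ge\kappa$ and $|\Pi\Delta|\le\delta$.

In \eqref{gauss}, $\PP(|\Pi\Delta|\le\delta)\ge c$ since $T\le I$, while $\PP(|\Delta|<\kappa)\le\kappa\|\Sigma\|^{-1/2}$. Thus $b\ge c$ if $\|\Sigma\|$ exceeds some constant $C_3$. Otherwise write $\Delta=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Restricting \eqref{gauss} to $|\zeta|\le\delta C_3^{-1/2}$ gives $b\ge c\,{\rm tr}(P\Sigma P)\ge c\tau$.
\end{proof}

\begin{theorem}\label{lower}
Suppose {\rm (A)}. Then, for all $n$ and $H$,
$$R_n(H)\ge c\min(1,b+s_n),\qquad R_n(H)\ge c\min(1,\tau+s_n),\qquad R_n(H)\ge c\,n^{-2/(r+4)}.$$
\end{theorem}

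\begin{proof}
If $\|V\|\ge C_1$ or $s_n\ge1$, then $R_n(H)\ge c$ by Lemma \ref{varlow}. Otherwise Lemmas \ref{stoch}(a) and \ref{varlow} give $b+s_n\le R_n(H)+Cs_n\le CR_n(H)$. This proves the first bound, and Lemma \ref{biaslow} gives the second.

For the third we may assume $\tau\le1$. By the Courant--Fischer theorem the $r$ smallest eigenvalues of $\Sigma$ are at most $\tau$, and by \eqref{trans} the others are bounded. Hence $\det\Sigma\le C\tau^r$, and $\tau+s_n\ge c(\tau+n^{-1/2}\tau^{-r/4})\ge cn^{-2/(r+4)}$.
\end{proof}

In particular, a bandwidth matrix can improve on the full-dimensional rate $n^{-2/(d+4)}$ only if $g$ is constant along some direction of $\R^d$.

\section{Case of smooth conditional density}

\noindent
{\bf Condition (B).} (i) $g$ is twice continuously differentiable on $\R^{d_1}\times D$, with bounded derivatives. (ii) $\sup_{z\in D}\int(|\nabla g|+\|\nabla^2g\|)\dd y<\infty$. (iii) $\E|Y|^{d+1}<\infty$.
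\medskip

The quantity $\tau$ does not give the true order of the bias. Tilting a long axis of the kernel out of $\cA^\perp$ by a small angle contributes the square of the angle to $\tau$, but the angle itself to $\|P\Sigma\|$. The next lemma shows that the larger quantity is always the correct one.

\begin{lemma}\label{bias}
Suppose {\rm (A)} and {\rm (B)}. Then $c\min(1,\|P\Sigma\|)\le b\le C\|P\Sigma\|$, and $|\bg(x)-g(x)|\le C_z\|P\Sigma\|$ for $z\in D$.
\end{lemma}

\begin{proof}
Put $W=P\Gamma$. Both summands of $\Sigma$ are positive semidefinite, so $\|WT^{1/2}\|^2\le\tau$ and $\|P\,{\rm diag}(V,O)P\|\le\tau$. The matrix $WT$ consists of the last $q$ columns of $P\Sigma$. Applying \eqref{trans} to $\Sigma Px$ gives
\begin{equation}\label{equiv}
\max(\tau,\|WT\|)\le\|P\Sigma\|\le C(\tau+\|WT\|).
\end{equation}
We have $\nabla g=P\nabla g$ and $\nabla^2g=P(\nabla^2g)P$, and $D$ is convex. So the remainder $g(x+\Delta)-g(x)-\nabla g(x)'\Delta$ is bounded by $C|P\Delta|^2$, both pointwise and in $L^1({\rm d}y)$. By Lemma \ref{design}(c) and (e),
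\begin{equation}\label{taylor}
\|\bg-g-\nabla g'W\bar u\|_f\le C\tau,\qquad |\bg-g-\nabla g'W\bar u|\le C_z\tau .
\end{equation}
Since $W\bar u=(WT)(T^{-1}\bar u)$, Lemma \ref{design}(d) and (e) give the two upper bounds.

For the lower bound, let $e_1,\dots,e_q$ be orthonormal eigenvectors of $T$, with eigenvalues $t_1\le\dots\le t_q$. Put
$$\beta_j=t_j|We_j|,\qquad W_j=W\sum_{i\ge j}e_ie_i'.$$
Then $\|(W-W_j)T\|\le\sum_{i<j}\beta_i$, so \eqref{taylor} and Lemma \ref{design}(d) give
\begin{equation}\label{peel}
\|\nabla g'W_j\bar u\|_f\le b+C\tau+C\sum_{i<j}\beta_i .
\end{equation}
We show that
\begin{equation}\label{test}
\beta_j\le C\|\nabla g'W_j\bar u\|_f+C\tau .
\end{equation}

We may assume $W_j\ne O$. For $\gamma\in\R^d$ put $\Psi(\gamma,z)=\gamma\arctan(\gamma'W_jz/\|W_j\|)$, and define
$$J=\int\Psi(\nabla g(x),z)'W_ju\dd\mu_0,\qquad \mu_0=v^{-1}f(z)f(z+u)K(u)\dd x\dd u .$$
We have $\mu_0=(\bK/v)f(z)\,\pi_z({\rm d}u)\dd x$ and $\bK/v\le C$. So the integral converges absolutely, and integrating first in $u$ gives $|J|\le C\|\nabla g'W_j\bar u\|_f$. The measure $\mu_0$ is invariant under $(x,u)\mapsto(x+\Gamma u,-u)$, whence
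$$-2J=\int\{\Psi(\nabla g(x+\Gamma u),z+u)-\Psi(\nabla g(x),z)\}'W_ju\dd\mu_0 .$$
On the bounded range of $\nabla g$, the map $\Psi(\cdot,z)$ has Lipschitz constant $C(1+|z|)$. Also $\int|\nabla g(x+\Gamma u)-\nabla g(x)|\dd y\le C|Wu|$. Replacing $\nabla g(x+\Gamma u)$ by $\nabla g(x)$ therefore changes the last integral by at most
$$C\,\E[(1+|Z+U|)\,|WU|\,|W_jU|]\le C\tau\,\E[(1+|Z+U|)\,|T^{-1/2}U|^2]\le C\tau .$$
Here we used $\|W_jT^{1/2}\|\le\|WT^{1/2}\|\le\tau^{1/2}$, Lemma \ref{design}(c) and $d+1\ge3$.

After the replacement the integrand is, with $\gamma=\nabla g(x)$,
$$\Bigl\{\arctan\frac{\gamma'W_j(z+u)}{\|W_j\|}-\arctan\frac{\gamma'W_jz}{\|W_j\|}\Bigr\}\,\gamma'W_ju .$$
This is nonnegative everywhere. With $F$ and $\delta$ from the proof of Lemma \ref{biaslow}, it is at least $c(\gamma'W_ju)^2/\|W_j\|$ for $x\in F$ and $|u|\le\delta$. For $w\in\cA$ we have $a_k'w=\int\psi_k\nabla g'w\dd x$ for each $k$, and so $\int_F(\nabla g'w)^2\dd x\ge c|w|^2$. Taking $w=W_ju$ and using $T\le I$, we obtain
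$$2|J|+C\tau\ge\frac c{\|W_j\|}\int_{|u|\le\delta}|W_ju|^2\phi_T(u)\dd u\ge c\,\frac{{\rm tr}(W_jTW_j')}{\|W_j\|}\ge c\,t_j\|W_j\|\ge c\beta_j .$$
This proves \eqref{test}.

By \eqref{peel}, \eqref{test} and induction on $j$, every $\beta_j$ is at most $C(b+\tau)$. As $\|WT\|\le\sum_j\beta_j$, \eqref{equiv} gives $\|P\Sigma\|\le C(b+\tau)$. By Lemma \ref{biaslow}, either $b\ge c$ or $\tau\le Cb$, and the lower bound follows.
\end{proof}

We arrive at the main result. Put
$$\rho_n(H)=\min\bigl\{1,\ \|P\Sigma\|+n^{-1/2}(\det\Sigma)^{-1/4}\bigr\}.$$

\begin{theorem}\label{main}
Suppose {\rm (A)} and {\rm (B)}. Then, for all $n\ge1$ and all bandwidth matrices $H$,
$$c\,\rho_n(H)\le R_n(H)\le C\rho_n(H).$$
Moreover, at every $x\in\R^{d_1}\times D$,
$$\E\{\hg(x)-g(x)\}^2\le C_z\bigl\{\|P\Sigma\|^2+n^{-1}(\det\Sigma)^{-1/2}\bigr\}.$$
\end{theorem}

\begin{proof}
The lower bound follows from the first inequality of Theorem \ref{lower} and Lemma \ref{bias}. If $\|P\Sigma\|\le1$, the upper bound follows from Lemmas \ref{stoch}(c) and \ref{bias}; otherwise use $R_n(H)\le2$. Lemmas \ref{stoch}(b) and \ref{bias} give the pointwise bound.
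\end{proof}

\begin{cor}
Suppose {\rm (A)} and {\rm (B)}. A sequence $H_n$ satisfies $R_n(H_n)\to0$ if and only if $P\Sigma_n\to O$ and $n^2\det\Sigma_n\to\infty$.
\end{cor}

\section{Case of multi-index model}

Let $d_2$ be the smallest number of rows of a matrix $A$ such that $g$ is a function of $(y,Az)$. This is the number of indices in the multi-index model. The values $0$ and $q$ are allowed.

\begin{lemma}\label{dim}
Suppose {\rm (A)} and {\rm (B)}. Then $r-d_1$ is the smallest number of rows of a matrix $A$ such that, for some matrix $B_0$, $g$ is a function of $(y-B_0z,Az)$. Moreover,
$$\max(d_1,d_2)\le r\le d_1+d_2 .$$
\end{lemma}

\begin{proof}
Put $L=\cA^\perp$. By convexity of $D$, $g$ factors through a linear map exactly when the kernel of the map lies in $L$. A representation with $k$ rows thus gives $\dim L\ge q-k$, that is, $r\le d_1+k$. Conversely, $L$ meets $\R^{d_1}\times\{0\}$ only at the origin. So it is a graph $\{(B_0u,u):Au=0\}$, where $A$ has $q-\dim L=r-d_1$ rows.

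In the same way, $L_0=L\cap(\{0\}\times\R^q)$ has dimension $q-d_2$. The inequalities follow from $r\ge d_1$ and $0\le\dim L-\dim L_0\le d_1$.
\end{proof}

Indices that only shift the response linearly are therefore not counted in $r$.

\begin{theorem}\label{opt}
Suppose {\rm (A)} and {\rm (B)}, and put $h_n=n^{-1/(r+4)}$.

{\rm (a)} Let $H=h_nP+\bar h(I-P)$, where $\bar h\ge1$ is arbitrary and may depend on $n$. Then
$$R_n(H)\le Cn^{-2/(r+4)},\qquad \E\{\hg(x)-g(x)\}^2\le C_zn^{-4/(r+4)}\quad(z\in D).$$
In particular, $\inf_HR_n(H)\asymp n^{-2/(r+4)}$.

{\rm (b)} A sequence $H_n$ satisfies $R_n(H_n)=O(h_n^2)$ if and only if {\rm (i)} the $r$ smallest eigenvalues of $\Sigma_n$ are of exact order $h_n^2$, {\rm (ii)} the others are of exact order $1$, and {\rm (iii)} the spectral projection $P_n$ for the $r$ smallest satisfies $\|P_n-P\|=O(h_n^2)$.

{\rm (c)} Over block diagonal matrices, that is, under $B=O$, the infimum of $R_n(H)$ is of exact order $n^{-2/(d_1+d_2+4)}$.
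\end{theorem}

\begin{proof}
Let $P_1$ be the orthogonal projection onto an $r_1$-dimensional space containing $\cA$. Take $H=hP_1+\bar h(I-P_1)$ with $h\le1\le\bar h$. Then
$$P+\Pi\ \le\ \Sigma^{-1}=h^{-2}P_1+\bar h^{-2}(I-P_1)+\Pi\ \le\ h^{-2}P_1+2I .$$
Hence $\|\Sigma\|\le C$ and $\det\Sigma\ge ch^{2r_1}$. Also $h^{-2}P_1\Sigma=I-\{\bar h^{-2}(I-P_1)+\Pi\}\Sigma$ is bounded. Thus
\begin{equation}\label{choice}
\|P\Sigma\|+s_n\le C\{h^2+(nh^{r_1})^{-1/2}\}.
\end{equation}
With $P_1=P$ and $h=h_n$, Theorems \ref{lower} and \ref{main} give (a).

For (b), by Theorem \ref{main} the optimal rate is equivalent to $\|P\Sigma_n\|\le Ch_n^2$ and $\det\Sigma_n\ge ch_n^{2r}$ for large $n$. The first condition bounds the $r$ smallest eigenvalues by $Ch_n^2$ and, by \eqref{trans}, all eigenvalues by $C$. The second then forces (i) and (ii). As $P$ and $P_n$ have equal rank,
$$\|P-P_n\|=\|P(I-P_n)\|\le\|P\Sigma_n\|\,\|\Sigma_n^{-1}(I-P_n)\|\le Ch_n^2 .$$
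Conversely, (i)--(iii) give the determinant bound and $\|P\Sigma_n\|\le\|P-P_n\|\|\Sigma_n\|+\|P_n\Sigma_n\|\le Ch_n^2$.

For (c), the space $L_0^\perp=\cA+(\R^{d_1}\times\{0\})$ has dimension $d_1+d_2$, and its projection is block diagonal. Using this projection as $P_1$ in \eqref{choice} gives the upper bound. For the lower bound, apply \eqref{trans} to the vectors $(V^{1/2}y,0)$ to get $\|V\|\le C\tau$. If $B=O$, then $\Sigma={\rm diag}(V,T)$. So $x'\Sigma x\le C\tau|x|^2$ holds on $\R^{d_1}\times\{0\}$ as well as on $\cA$, and therefore on the sum of these two fixed spaces. For $\tau\le1$ this gives $\det\Sigma\le C\tau^{d_1+d_2}$, and we conclude as in Theorem \ref{lower}.
\end{proof}

\begin{remark}
Part (a) improves the bound of \cite{moriyama} in two ways. The dimension $d_1+d_2$ becomes $r$. Also no term $h_{33}^{-4}$ appears, so the large bandwidths need not diverge. By part (c), the reduction of dimension comes from the block linking responses and covariates. In an optimal matrix this block does not tend to zero when $r<d_1+d_2$, whereas condition (ii) of Theorem 4 in that paper keeps it small.
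\end{remark}

\begin{remark}
The rate is also minimax, by the usual construction. Let $f$ be uniform on the unit cube, $d_1\le r_0\le d$ and $h=n^{-1/(r_0+4)}$. Let $\tilde x$ denote the first $r_0$ coordinates of $x$. Take a smooth $\psi\ne0$, supported in $(0,1)^{r_0}$, with zero integral in $y$. Consider
$$g_\omega(x)=\phi_I(y)+\epsilon h^2\sum_j\omega_j\psi((\tilde x-x_j)/h),\qquad\omega_j\in\{0,1\},$$
with $\lfloor1/h\rfloor^{r_0}$ disjoint cells in the unit cube and a small fixed $\epsilon$. These densities have $r\le r_0$ and satisfy (A) and (B) with common bounds. Changing one $\omega_j$ gives $\chi^2$ divergence at most $C/n$ per observation and $\|\cdot\|_f$ distance $ch^{r_0+2}$. By Assouad's lemma \citep[Section 2.7.2]{tsybakov}, every estimator has risk at least $ch^2$ for some $\omega$.
\end{remark}

\section{Bandwidth selection and examples}

\subsection{Case of unknown effective dimension}

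Let $\mathcal H_n$ be the set of triples with $\|V\|,\|V^{-1}\|,\|B\|,\|M\|\le n^2$. Measure the distance between triples by the largest operator norm of the three differences. Fix an $n^{-6}$-net $\mathcal G_n\subset\mathcal H_n$ with at most $n^C$ points. Let $\ell_m(H)$ be the loss $\|\hg-g\|_f$ of the estimator built from the first $m$ observations. We assume $n\ge6$.

\begin{lemma}\label{conc}
Suppose {\rm (A)} and $n/3\le m\le n$. Then, with probability at least $1-Cn^{-2}$,
$$\sup_{H\in\mathcal H_n}|\ell_m(H)-R_m(H)|\le n^{-9/20}.$$
\end{lemma}

\begin{proof}
Fix $H$ and an integer $k\ge2$, and write $\|\cdot\|_k$ for the $L^k(\PP)$ norm. Deleting observation $i$ changes $\ell_m(H)$ by at most $2\Omega_i$, where $\Omega_i=\int w_if\dd z$. So the Doob martingale differences of $\ell_m(H)$ have norm at most $4\|\Omega_1\|_k$. The Burkholder and Minkowski inequalities give
$$\|\ell_m(H)-R_m(H)\|_k\le C_k\sqrt m\,\|\Omega_1\|_k .$$

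Condition on $Z_1$. Put $\eta(z)=M^{1/2}(z-Z_1)$ and $\alpha(z)=\PP(|\eta(Z)-\eta(z)|\le|\eta(z)|)$, where $Z\sim f$ is independent. Then $w_1(z)\le1/(1+N_z)$ with $N_z$ binomial $(m-1,\alpha(z))$, and
$$\E(1+N_z)^{-k}\le k!\,\E\prod_{j=1}^k(N_z+j)^{-1}\le k!\,\{m\alpha(z)\}^{-k}.$$
Following \cite{stone}, cover $\R^q$ by finitely many cones of angular diameter at most $\pi/3$. If $\eta(z)$ lies in such a cone $\mathcal C$, then $\alpha(z)\ge\PP(\eta(Z)\in\mathcal C,\ |\eta(Z)|\le|\eta(z)|)$. Each cone therefore contributes at most $t$ to $\PP(\alpha(Z)\le t)$, and this probability is at most $Ct$. By Minkowski's inequality,
$$\|\Omega_1\|_k\le\int\min\Bigl\{1,\frac k{m\alpha(z)}\Bigr\}f(z)\dd z\le\frac{C_k\log n}n .$$
The bound does not depend on $Z_1$, so $\|\ell_m(H)-R_m(H)\|_k\le C_kn^{-1/2}\log n$. For large $k$, Markov's inequality and a union bound control all deviations on $\mathcal G_n$ by $n^{-9/20}/2$, with probability at least $1-Cn^{-2}$.

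The set $\mathcal H_n$ is convex. Along a segment of unit speed, $\sum_i|\dot w_i(z)|\le\max_i|z-Z_i|^2$. The derivative of the $i$th Gaussian density in \eqref{est} has $L^1({\rm d}y)$ norm at most $C(n^2+n|z-Z_i|)$. Thus $\ell_m$ is Lipschitz with constant $\Lambda=Cn^2(1+\max_i|Z_i|^2)$, and $R_m$ is Lipschitz with constant $\E\Lambda\le Cn^3$. Since $\PP(\Lambda>n^5)\le Cn^{-2}$, the bound extends from the net to $\mathcal H_n$.
\end{proof}

We select $H$ by the minimum distance method of \cite{yatracos}. \cite{bott} used this approach for bandwidths of conditional density estimators, and we take the version of \citet[Section 6]{li}. Put $m=\lfloor n/2\rfloor$. Let $\hg_j$ be the estimator from the first $m$ observations with the $j$th element of $\mathcal G_n$, and let $A_{kl}=\{\hg_k>\hg_l\}$. Define $\widehat H$ as the first element minimizing
$$\Upsilon(j)=\max_{k,l}\Bigl|\frac1{n-m}\sum_{i>m}\Bigl\{\int1_{A_{kl}}(y,Z_i)\,\hg_j(y|Z_i)\dd y-1_{A_{kl}}(X_i)\Bigr\}\Bigr| .$$
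Let $\widehat P$ be the spectral projection of the resulting $\Sigma$ for the eigenvalues below $1/\log n$, and let $\widehat r$ be its rank. No knowledge of $f$, $r$ or $P$ is used.

\begin{theorem}\label{adapt}
Suppose {\rm (A)} and {\rm (B)}. Then, with probability at least $1-Cn^{-2}$,

{\rm (a)} $c\rho_n(H)\le\ell_n(H)\le C\rho_n(H)$ simultaneously for all $H\in\mathcal H_n$;

{\rm (b)} $\ell_n(\widehat H)\le Cn^{-2/(r+4)}$, $\ \widehat r=r$ and $\|\widehat P-P\|\le Cn^{-2/(r+4)}$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. By Theorem \ref{lower} and $r\ge1$, $R_n(H)\ge ch_n^2\ge cn^{-2/5}$, which dominates $n^{-9/20}$. So (a) follows from Theorem \ref{main} and Lemma \ref{conc}.

Condition on the first $m$ observations. By Hoeffding's inequality, with probability at least $1-n^{-2}$ every average in the definition of $\Upsilon$ is within $\epsilon_n=C(n^{-1}\log n)^{1/2}$ of $\int_{A_{kl}}(\hg_j-g)f\dd x$. If $k$ is the selected index and $j$ is arbitrary, Scheff\'e's identity gives
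$$\|\hg_k-\hg_j\|_f=2\int_{A_{kj}}(\hg_k-\hg_j)f\dd x\le2\Upsilon(k)+2\Upsilon(j)+4\epsilon_n\le2\|\hg_j-g\|_f+8\epsilon_n .$$
Hence $\ell_m(\widehat H)\le3\min_{\mathcal G_n}\ell_m+8\epsilon_n$.

The matrix $H=h_nP+I-P$ satisfies $h_n^2I\le HH'\le I$, and so lies in $\mathcal H_n$. By \eqref{choice}, Theorem \ref{main} and the Lipschitz property of $R_m$, its nearest net point has $R_m\le Ch_n^2$. Applying Lemma \ref{conc} at that point and at $\widehat H$, we find that the function $R_m$ is at most $Ch_n^2$ at $\widehat H$. The lower bound of Theorem \ref{main} then yields
$$\rho_n(\widehat H)\le\rho_m(\widehat H)\le Ch_n^2 .$$
Part (a) now bounds $\ell_n(\widehat H)$. The proof of Theorem \ref{opt}(b) gives the claims on $\widehat r$ and $\widehat P$, because $Ch_n^2<1/\log n<c$ for large $n$.
\end{proof}

By part (a), the conditions of Theorem \ref{opt}(b) are also necessary for any data-driven choice in $\mathcal H_n$ to attain the optimal rate.

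\subsection{Examples}

Let $Y=m(Z)+\varepsilon$ be scalar, where $\varepsilon$ is Gaussian and independent of $Z$, and $m$ has bounded continuous first and second derivatives. Then $\cA$ is spanned by the vectors $(1,-\nabla m(z)')'$. Thus $r-1$ is the dimension of the \emph{affine} hull of the gradients of $m$, whereas $d_2$ is the dimension of their \emph{linear} span.

The table compares the two MSE rates for $Z$ uniform on a unit cube and Gaussian errors. The first two rows are models simulated in \cite{moriyama}. In the last row $Y$ has five components.
$$\begin{array}{l|cc|cc}
\text{Model}&d_1+d_2&r&n^{-4/(d_1+d_2+4)}&n^{-4/(r+4)}\\ \hline
Y=\sin(2\pi Z_1)+\sin(\pi Z_2)+\varepsilon&3&3&n^{-4/7}&n^{-4/7}\\
Y=2(Z_1+Z_2)+Z_3+Z_4+\varepsilon&2&1&n^{-2/3}&n^{-4/5}\\
Y=\sin(2\pi Z_1)+Z_2+\varepsilon&3&2&n^{-4/7}&n^{-2/3}\\
Y=Z_1+(1+Z_2)\varepsilon&3&2&n^{-4/7}&n^{-2/3}\\
Y=B_0Z+\varepsilon,\ {\rm rank}\,B_0=5&10&5&n^{-2/7}&n^{-4/9}
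\end{array}$$
Here the subscripts of $Z$ denote coordinates. In the first row there is no gain, and Theorem \ref{lower} shows that no bandwidth matrix improves the corresponding $L^1$ rate.

\section{Conclusion}

The effective dimension of the Gaussian kernel conditional density estimator is the codimension $r$ of the space of translations, in responses and covariates jointly, that leave the conditional density unchanged. The $L^1$ risk of every bandwidth matrix is determined, up to constants, by $\|P\Sigma\|$ and $\det\Sigma$. The optimal rate can be attained without knowing the structure.

The results have some limits. The kernel is Gaussian, the dimension is fixed, and the constants depend on the distribution. The lower bounds concern the integrated risk; for the pointwise MSE we prove an upper bound only. The net in Section 5 has polynomial size but is too large for practical use. We have not treated the regression estimator, and we have not shown that least squares or likelihood cross-validation finds the matrices of Theorem \ref{opt}(b).

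\end{document}
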